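# The Cost of Max-Norm Quantization in Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms with compressed communication are analyzed through one constant $C$, the worst-case relative variance of the compressor. The known lower bounds in terms of $C$ choose the compressor adversarially, so they leave open whether practical quantizers behave better than their $C$ suggests. We prove a lower bound for Prox-LEAD that holds separately for every quantizer that scales a block by its largest entry and rounds stochastically to a fixed grid. With the best constant parameters, the worst-case iteration complexity is $\Omega((\kappa_f+\kappa_g\sqrt{1+C})\log(1/\epsilon))$. The reason is that the proximal step can turn unbiased rounding noise into the worst input of the quantizer at every iteration. A new upper bound shows that the exponent $1/2$ is optimal. On blocks of size $d$, uniform grids preserve the uncompressed complexity if and only if they have at least $\frac12\log_2 d-\mathcal O(1)$ bits per coordinate. For the best grid, the threshold is $\log_2\log d-\mathcal O(1)$.

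**Keywords:** decentralized algorithm, composite optimization, quantization, stochastic rounding, lower bound

## 1. Introduction

Quantization shortens the messages of a distributed algorithm, but it saves communication only if the number of iterations does not grow too much. We study this tradeoff for the problem

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad \frac1n\sum_{i=1}^n f_i(x)+r(x) \tag{1}$$

on a connected network. Each $f_i$ is smooth, strongly convex and known only to node $i$, while the convex function $r$ is shared.

Li et al. (2021) proposed Prox-LEAD for this problem. For an unbiased compressor with $\mathbb E\|\mathcal Q(y)-y\|^2\le C\|y\|^2$, they proved the iteration complexity

$$\mathcal O\Big(\big((1+C)(\kappa_f+\kappa_g)+\sqrt C(1+C)\kappa_f\kappa_g\big)\log(1/\epsilon)\Big), \tag{2}$$

where $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the network. Their experiments use a 2-bit max-norm quantizer with the same parameters as the uncompressed method, and show no visible slowdown.

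For that quantizer, $C$ grows like the square root of the block size. The worst case occurs only on special inputs, such as one large entry on top of a flat vector. One may therefore hope that an analysis tailored to the quantizer removes the block size from (2). We show that it cannot, for this grid or for any other.

**Contribution.** Our results are as follows.

- For every grid and block size, we construct a problem on which Prox-LEAD diverges in mean square once its consensus parameter $\gamma$ exceeds a constant multiple of $(1+C)^{-1/2}$. All nodes hold the same function and start from the same point. A smooth version of the example applies to LEAD.
- We deduce that every admissible constant tuning has worst-case complexity $\Omega((\kappa_f+\kappa_g\sqrt{1+C})\log(1/\epsilon))$. Here $C$ is the exact constant of the given quantizer.
- We prove an upper bound that improves (2) for uniform grids. For $2^b$ equally spaced levels and bounded $\kappa_f$, it matches the lower bound in the block size, in $b$ and in $\kappa_g$.
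- We determine, up to an additive constant, how many bits preserve the uncompressed complexity, both for the quantizer of Li et al. and for the best grid.

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 describes the algorithm, the quantizers and the hard instances, and Section 3 defines the complexity measure. The theorems and their proofs are in Section 4.

### 1.1 Related Work

Compression of differences was analyzed by Mishchenko et al. (2019). Linearly convergent decentralized methods that use it include LEAD (Liu et al., 2021), LessBit (Kovalev et al., 2021) and COLD (Zhang et al., 2021). For smooth problems and $C$ bounded away from $1$, COLD keeps the additive complexity $\kappa_f+\kappa_g$. Without compression, this complexity holds for composite problems (Alghunaim et al., 2019). CEDAS (Huang and Pu, 2023) and CED-EF (Alghunaim and Yuan, 2026) are later compressed methods of the same family.

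A second line of work counts bits. Magnússon et al. (2020) preserve linear convergence with a number of bits per coordinate that is logarithmic in the dimension. The upper bounds of Lin et al. (2020) also pay a dimension factor for scalar quantization. That factor can be reduced or removed by variable-length nonuniform coding (Michelusi et al., 2021), random rotations (Suresh et al., 2017) or geometric grids (Horváth et al., 2022). These results do not show that it is necessary for a given stochastic quantizer.

The lower bounds of Huang et al. (2022) and He et al. (2023) cover broad classes of algorithms and are linear in $1+C$, but they select a worst compressor. The tight analysis of error feedback by Berg Thomsen et al. (2026) is also a worst case over compressors. Beznosikov et al. (2023) give a divergence example for a specific compressor, Top-1, and their example relies on its bias. We fix both the algorithm and an unbiased quantizer, and vary only the problem. We know of no earlier lower bound of this kind for LEAD or Prox-LEAD.

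### 1.2 Notation

Row $i$ of a matrix $A\in\mathbb R^{n\times p}$ is $A_i$ and belongs to node $i$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|A\|_P^2=\langle A,PA\rangle$. We write $P^\dagger$ for the pseudo-inverse, $\lambda_{\min}$ for the smallest nonzero eigenvalue, and $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$. The matrix $\nabla F(X)$ has rows $\nabla f_i(X_i)$. Proximal maps and quantizers act row by row. Constants hidden in $\mathcal O,\Omega,\Theta$ are absolute unless stated otherwise.

## 2. The Algorithm and the Hard Instances

**Assumption 1 (Mixing matrix)** *The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its other $n-1$ eigenvalues lie in $(-1,1)$. Its entries are nonnegative and $w_{ii}\le 1/2$.*

The second sentence is not assumed by Li et al. It holds for rings with weights $1/3$, which they use in their experiments, and it gives $1/2\le\lambda_{\max}(I-W)\le2$. We set $\kappa_g=\lambda_{\max}(I-W)/\lambda_{\min}(I-W)$.

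Prox-LEAD has parameters $\eta,\alpha,\gamma$. Define

$$B=\tfrac\gamma2(I-W),\qquad T=(I-\eta\nabla F)\circ\operatorname{prox}_{\eta r}.$$

Start from $X^0$ and $H^1$, with $V^1=X^0-\eta\nabla F(X^0)$ and $U^1=0$. With full gradients, Algorithm 1 of Li et al. is

$$\begin{aligned}
Z^{k+1}&=T(V^k)-U^k,& Y^k&=Z^{k+1}-H^k,\\
E^k&=\mathcal Q(Y^k)-Y^k,& H^{k+1}&=H^k+\alpha(Y^k+E^k),\\
U^{k+1}&=U^k+B(Z^{k+1}+E^k),\quad& V^{k+1}&=Z^{k+1}-B(Z^{k+1}+E^k),
\end{aligned} \tag{3}$$

with output $X^k=\operatorname{prox}_{\eta r}(V^k)$. Our $U^k$ is their $\eta D^k$. LEAD is the case $r=0$.

### 2.1 Max-Norm Quantizers

A *grid* is a finite symmetric set $\mathcal L\subset[-1,1]$ that contains $\pm1$. For $t\in[-1,1]$, let $\mathrm{SR}(t)$ be one of the two adjacent grid points enclosing $t$, chosen at random so that its mean is $t$.

**Assumption 2 (Max-norm quantizer)** *The coordinates are divided into blocks of size $d\ge2$. A zero block is mapped to zero, and a nonzero block $y$ is mapped to*

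$$\mathcal Q(y)_j=\|y\|_\infty\,\mathrm{SR}\big(y_j/\|y\|_\infty\big).$$

*The random choices are independent across coordinates, nodes and iterations.*

From now on, $C$ is the smallest constant with $\mathbb E\|\mathcal Q(y)-y\|^2\le C\|y\|^2$ for all $y$. Three grids are of particular interest, where $b\ge2$:

- The *mid-tread* grid is $2^{1-b}\mathbb Z\cap[-1,1]$. It gives the $b$-bit quantizer of Li et al., a max-norm form of QSGD (Alistarh et al., 2017).
- The *mid-rise* grid consists of $2^b$ equally spaced points from $-1$ to $1$.
- The *geometric* grid is $\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\frac12\log_2d\rceil\}$.

### 2.2 The Hard Instances

Let $p=d$, let $v$ be the unit vector that Lemma 1 below associates with the quantizer, and consider the second-order cone

$$\mathcal S=\{x:\langle v,x\rangle\ge\|x\|/\sqrt2\}.$$

Table 1 lists two instances. Both have solution $x^*=0$ and use $H^1=0$, and neither depends on $\eta,\alpha,\gamma$. The number $\tau$ is the coefficient of $\Pi_{\mathcal S}$ in the map $T$.

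| Instance | $f_i(x)$ | $r$ | $X^0$ | $\tau$ |
|---|---|---|---|---|
| Constrained | $\frac\mu2\Vert x\Vert^2$ | indicator of $\mathcal S$ | $\mathbf 1v^\top$ | $1-\eta\mu$ |
| Smooth | $\frac\mu2\Vert x\Vert^2+\frac{L-\mu}2\Vert\Pi_{\mathcal S}x\Vert^2$ | $0$ | $-\mathbf 1v^\top$ | $-\eta(L-\mu)$ |

Table 1: The hard instances. By Moreau's decomposition, $\frac12\|\Pi_{\mathcal S}x\|^2$ is convex with gradient $\Pi_{\mathcal S}x$.

The idea is as follows. Rounding noise is almost orthogonal to $v$. Projecting such a vector onto $\mathcal S$ creates a component along $v$ of about half its length, whatever its signs are. Since $v$ is a worst input for the quantizer, the next noise is larger by a factor of order $|\tau|\gamma\sqrt{1+C}$. The next input also contains the old noise, which is not small in the Euclidean norm. We therefore need a second norm in which it is small.

## 3. Assumptions on Regularity and Parameters

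**Assumption 3 (Strong convexity and smoothness)** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa_f=L/\mu\ge3$. The function $r$ is proper, closed and convex.*

We call a tuning *admissible* if $\eta\in(0,2/L]$, $\alpha\in(0,1]$ and $\gamma\in(0,4]$. Under Assumption 1, this includes every constant tuning allowed by the theorems of Li et al.

The *rate* of a run is $\limsup_k(\mathbb E\|X^k-X^*\|^2)^{1/(2k)}$, where $X^*=\mathbf 1(x^*)^\top$. Fix the quantizer, $W$, $\mu$ and $L$. Let $\varrho(\eta,\alpha,\gamma)$ be the supremum of the rate over all dimensions divisible by $d$, all problems satisfying Assumption 3, and all $X^0,H^1$. Define

$$\mathcal K=\inf\Big\{\frac1{1-\varrho(\eta,\alpha,\gamma)}:\ (\eta,\alpha,\gamma)\text{ admissible},\ \varrho(\eta,\alpha,\gamma)<1\Big\}.$$

Up to an absolute constant, $\mathcal K$ is the coefficient of $\log(1/\epsilon)$ in the complexity of optimally tuned Prox-LEAD. We write $\mathcal K_{\rm sm}$ for the same quantity restricted to $r=0$.

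## 4. Divergence and Convergence Analysis

Assumptions 1–3 hold throughout this section. We begin with one lemma about the quantizer and one about the cone. Section 4.1 proves the lower bound, Section 4.2 proves the upper bound, and Section 4.3 applies both.

**Lemma 1 (A robust worst input)** *Suppose $C\ge31$, and let $u=\mathbf 1/\sqrt d\in\mathbb R^d$. There are a unit vector $v$ and a number $\ell\ge1$ such that the norm*

$$N(y)=\max\{\ell\|y\|_\infty,\ |\langle u,y\rangle|\}$$

*satisfies, for all $y,z\in\mathbb R^d$ and $\lambda\in\mathbb R$,*

$$N(v)\le1,\qquad|\langle v,y\rangle|\le2N(y), \tag{4}$$

$$N(\mathcal Q(y)-y)\le2N(y)+|\langle u,\mathcal Q(y)-y\rangle|, \tag{5}$$

$$\big(\mathbb E\|\mathcal Q(\lambda v+z)\|^2\big)^{1/2}\ge\tfrac19\sqrt{1+C}\,\big(|\lambda|-3N(z)\big). \tag{6}$$

**Proof** The function $g(t)=\mathbb E\,\mathrm{SR}(t)^2$ is the piecewise linear interpolant of $t^2$ on the grid. It is convex and even, hence nondecreasing on $[0,1]$, and $g\le1$.

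Let $t_0$ maximize $g(t)/t^2$ on $[d^{-1/2},1]$, and call the maximum $g_0$. By monotonicity, $g(t)\le g_0(t^2+1/d)$ on $[-1,1]$. If $\|y\|_\infty=1$, then

$$\mathbb E\|\mathcal Q(y)\|^2=\sum_jg(y_j)\le g_0(\|y\|^2+1)\le2g_0\|y\|^2.$$

Thus $1+C\le2g_0$, that is, $g(t_0)\ge(1+C)t_0^2/2$. In particular, $t_0\le1/4$.

Set $w=(1,3t_0,\dots,3t_0)$, $v=w/\|w\|$ and $\ell=3t_0\sqrt d\ge3$. Then

$$w=\ell u+(1-3t_0)e_1,\qquad \ell^2\le\|w\|^2\le\ell^2+1\le\tfrac{10}9\ell^2.$$

(i) We have $N(v)=\max\{\ell/\|w\|,\langle u,v\rangle\}\le1$ and $|\langle v,y\rangle|\le|\langle u,y\rangle|+\|y\|_\infty$. This proves (4).

(ii) Inequality (5) follows from $\|\mathcal Q(y)-y\|_\infty\le2\|y\|_\infty$.

(iii) For (6), we may assume $N(z)<|\lambda|/3$. By homogeneity and symmetry, we may also take $\lambda=\|w\|$. The input is then $y=w+z$ with $N(z)\le\ell/2$. Hence $1/2\le\|y\|_\infty\le3/2$, and

$$\frac1d\sum_jy_j=\frac{\langle u,y\rangle}{\sqrt d}\ge\frac{\ell}{2\sqrt d}=\frac32t_0\ge t_0\|y\|_\infty.$$

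Jensen's inequality and monotonicity now give

$$\mathbb E\|\mathcal Q(y)\|^2=\|y\|_\infty^2\sum_jg\Big(\frac{y_j}{\|y\|_\infty}\Big)\ge\frac{d\,g(t_0)}4\ge\frac{1+C}{72}\ell^2\ge\frac{1+C}{80}\lambda^2.\qquad∎$$

**Lemma 2 (The effect of the projection)** *There are functions $\theta(x)\in[0,1]$ and $\zeta(x)\ge0$ such that*

$$\Pi_{\mathcal S}x=\theta(x)x+\zeta(x)v,\qquad \tfrac12\|x\|-2N(x)\le\zeta(x)\le\tfrac12\|x\|. \tag{7}$$

*For both hard instances and every admissible tuning, $0<|\tau|\le2$, and $T$ acts on each row by*

$$T(x)=\theta'(x)x+\tau\zeta(x)v,\qquad|\theta'(x)|\le1,\qquad\|T(x)\|\le\|x\|. \tag{8}$$

**Proof** Let $t=\langle v,x\rangle$ and $s=\|x-tv\|$, so that $\|x\|\le s+|t|$. If $s\le|t|$, the projection is $x$ or $0$, and we take $\zeta=0$. Otherwise

$$\Pi_{\mathcal S}x=\frac{s+t}2\Big(v+\frac{x-tv}s\Big),\qquad\theta=\frac{s+t}{2s},\qquad\zeta=\frac{s^2-t^2}{2s}.$$

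In both cases, $\|x\|/2\ge\zeta\ge(s-|t|)/2\ge\|x\|/2-|t|$. Together with (4), this gives (7).

In the constrained instance, $\theta'=(1-\eta\mu)\theta$. In the smooth instance, $\theta'=1-\eta(\mu+\theta(L-\mu))$. Both lie in $[-1,1]$. Finally, $T$ is nonexpansive for $\eta\le2/L$, and $T(0)=0$. ∎

### 4.1 The Lower Bound

We use Talagrand's inequality (Talagrand, 1995; Ledoux, 2001, Corollary 4.10). Suppose $\xi$ has independent coordinates, each in an interval of length $\Delta$, and $\varphi$ is convex and $\lambda$-Lipschitz. Then $\varphi(\xi)$ deviates from its median by $t$ or more with probability at most $4\exp(-t^2/(4\lambda^2\Delta^2))$.

If $\varphi\ge0$, integrating this tail shows that the median is within $4\lambda\Delta$ of $(\mathbb E\varphi(\xi)^2)^{1/2}$. Therefore, for $t\ge8\lambda\Delta$,

$$\mathbb P\Big(\big|\varphi(\xi)-(\mathbb E\varphi(\xi)^2)^{1/2}\big|\ge t\Big)\le4\exp\Big(-\frac{t^2}{16\lambda^2\Delta^2}\Big). \tag{9}$$

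**Theorem 3 (Divergence)** *There are absolute constants $\Lambda_0,c>0$ with the following property. Run (3) on either hard instance with an admissible tuning, and suppose that*

$$\Lambda:=|\tau|\gamma\sqrt{1+C}\ge\Lambda_0.$$

*Then, for every $K$, with probability at least $(1-e^{-c\Lambda^2})^K$,*

$$\|X^{k+1}-X^*\|\ge(c\Lambda)^k\|X^0-X^*\|\qquad(1\le k\le K).$$

*Moreover, $\mathbb E\|X^{k+1}-X^*\|^2\ge4^k\|X^0-X^*\|^2$ for all $k\ge1$.*

**Proof** We take $\Lambda_0$ large enough for each step below. Since $\sqrt{1+C}\ge\Lambda/8$, Lemma 1 applies.

**Norms.** Let $\mathcal N(A)=(\sum_iN(A_i)^2)^{1/2}$. The matrix $(|B_{ij}|)$ is symmetric with row sums at most $\gamma$. Hence $\|BA\|\le\gamma\|A\|$ and $\mathcal N(BA)\le\gamma\mathcal N(A)$. Define

$$\|A\|_\star=\|A\|+\mathcal N(A)/|\tau|,\qquad\|A\|_\circ=\gamma\|A\|+\mathcal N(A)/|\tau|\le4\|A\|_\star.$$

Let $\mathbb E_k$ denote expectation conditioned on everything before the $k$-th quantization. We measure the state and the coming noise by

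$$a_k=\|V^k\|_\star+\|U^k\|_\star+\|H^k\|_\circ,\qquad\omega_k=\gamma\big(\mathbb E_k\|E^k\|^2\big)^{1/2}.$$

By (4), (7) and (8), $\|T(V)\|_\star\le2\|V\|_\star$. Consequently,

$$\|Z^{k+1}\|_\star\le2a_k,\qquad\|Y^k\|_\circ\le9a_k. \tag{10}$$

We will propagate the invariant

$$\omega_k\ge\frac{\Lambda}{1000}\,a_k>0. \tag{11}$$

**Initialization.** Let $\tau_1=1-\eta\mu\ge1/3$. In both instances, $V^1=\tau_1X^0$ and $Y^1=\tau_1^2X^0$. By (4) and (6),

$$a_1\le\frac{3\tau_1\sqrt n}{|\tau|},\qquad\omega_1\ge\gamma\tau_1^2\sqrt n\Big(\frac{\sqrt{1+C}}9-1\Big)\ge\frac{\gamma\tau_1^2\sqrt{n(1+C)}}{10}.$$

So (11) holds for $k=1$, and $\omega_1\ge\Lambda\|X^0\|/180$.

**The noise.** Condition on a past that satisfies (11), and write $a,\omega,E$ for $a_k,\omega_k,E^k$. We may assume $a\le10^{-9}\omega$. The entries of $E$ are independent and centered. By (10), each lies in an interval of length at most $2\mathcal N(Y^k)\le18|\tau|a$. Consider three convex functions of $E$:

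- The function $\gamma\|E\|$ has root mean square $\omega$.
- The function $\|BE\|$ has root mean square at least $\omega/4$, because the rows of $E$ are independent and $B_{ii}\ge\gamma/4$.
- The function $\|Eu\|/|\tau|$ has root mean square at most $9a$, because $\mathbb E_k\langle u,E_i\rangle^2\le\|Y_i^k\|_\infty^2$.

For each function, the Lipschitz constant times the interval length is at most $144a$. Apply (9) with $t=10^{-5}\omega$, and use (5) for the third function. With conditional probability at least $1-e^{-c\Lambda^2}$, we obtain

$$\gamma\|E\|\le2\omega,\qquad\|BE\|\ge\frac\omega5,\qquad\frac{\mathcal N(E)}{|\tau|}\le27a+10^{-5}\omega\le10^{-4}\omega. \tag{12}$$

**The new state.** Assume (12), and write

$$V^{k+1}=(I-B)Z^{k+1}-BE,\quad U^{k+1}=(U^k+BZ^{k+1})+BE,\quad H^{k+1}=(H^k+\alpha Y^k)+\alpha E.$$

By (10), the three terms without $E$ are at most $10a$, $9a$ and $10a$ in the norms that define $a_{k+1}$. Put

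$$m=\big(\mathcal N(V^{k+1})+\mathcal N(U^{k+1})+\mathcal N(H^{k+1})\big)/|\tau|.$$

Then

$$m\le29a+9\cdot10^{-4}\omega\le10^{-3}\omega,\qquad a_{k+1}\le7\omega,\qquad\|V^{k+1}\|\ge\omega/6. \tag{13}$$

**The new input.** Let $\zeta\in\mathbb R^n$ have entries $\zeta(V_i^{k+1})$. By (7), (13) and $|\tau|\le2$,

$$\|\zeta\|\ge\omega/12-4m.$$

By (8), $Y^{k+1}=\tau\zeta v^\top+R$, where $\mathcal N(R)\le|\tau|m$. Applying (6) to each row and the triangle inequality in $\mathbb R^n$ gives

$$\big(\mathbb E_{k+1}\|\mathcal Q(Y^{k+1})\|^2\big)^{1/2}\ge\frac{|\tau|\sqrt{1+C}}9\Big(\frac\omega{12}-7m\Big)\ge\frac{|\tau|\sqrt{1+C}}{120}\,\omega.$$

Also, $\gamma\|Y^{k+1}\|\le9a_{k+1}\le63\omega$. Therefore

$$\omega_{k+1}\ge\Big(\frac\Lambda{120}-63\Big)\omega\ge\frac\Lambda{140}\,\omega\ge\frac\Lambda{980}\,a_{k+1}>0,$$

which is (11) at step $k+1$.

**The output.** In both instances, $\|X^{k+1}\|\ge\|\Pi_{\mathcal S}V^{k+1}\|$. By (4) and (7), $\|\Pi_{\mathcal S}x\|\ge\langle v,\Pi_{\mathcal S}x\rangle\ge\zeta(x)-2N(x)$. Thus

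$$\|X^{k+1}\|\ge\omega/12-8m\ge\omega_k/14.$$

If (12) holds at the first $K$ steps, then $\|X^{k+1}\|\ge(\Lambda/2520)^k\|X^0\|$ for all $k\le K$. This proves the first claim. The second follows once $(1-e^{-c\Lambda_0^2})c^2\Lambda_0^2\ge4$. ∎

Theorem 3 forces $\gamma$ to be small. The next lemma shows that a small $\gamma$ slows the method down.

**Lemma 4 (A slow mode)** *Let $0<\delta<1$, $a\in[\mu,L]$ and $\xi\ge0$. Set $t=(1-\eta a)/(1+\eta\xi)$ and $\beta_0=\lambda_{\min}(B)$. If*

$$\beta_0\le\tfrac12\min\{1,\ \delta(1-t-\delta)\},$$

*then some run with $r=\frac\xi2\|x\|^2$ has rate at least $1-\delta$.*

**Proof** Let $\phi\perp\mathbf 1$ be an eigenvector of $B$ for $\beta_0$. Take $f_i(x)=\frac a2\|x\|^2+c_0\phi_ix_1$ and $X^0=c_1\phi e_1^\top$, so that $X^*=0$. The map $T$ is affine and the quantizer is unbiased. Hence $\mathbb EV^k=s_k\phi e_1^\top$ and $\mathbb EU^k=(q_k-\eta c_0)\phi e_1^\top$, where

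$$\begin{pmatrix}s_{k+1}\\q_{k+1}\end{pmatrix}=\begin{pmatrix}(1-\beta_0)t&-(1-\beta_0)\\\beta_0t&1-\beta_0\end{pmatrix}\begin{pmatrix}s_k\\q_k\end{pmatrix}.$$

The characteristic polynomial is $\chi(z)=\beta_0z^2+(1-\beta_0)(z-1)(z-t)$. The hypothesis gives $\chi(1-\delta)\le0<\chi(1)$, so there is an eigenvalue $z\in[1-\delta,1)$. Its eigenvector has a nonzero first coordinate because $\beta_0<1$.

The initial values are $s_1=(1-\eta a)c_1-\eta c_0$ and $q_1=\eta c_0$. If $\eta a\ne1$, we choose $c_0,c_1$ so that they form this eigenvector. If $\eta a=1$, then $t=0$, the eigenvector is $(-1,1)$, and any $c_0\ne0$ works. Since $\mathbb EX^k=\mathbb EV^k/(1+\eta\xi)$, Jensen's inequality shows that the rate is at least $z$. ∎

**Theorem 5 (Lower bound for every quantizer)** *For every grid, block size and mixing matrix satisfying Assumptions 1 and 2, and every $\kappa_f\ge3$,*

$$\mathcal K=\Omega\big(\kappa_f+\kappa_g\sqrt{1+C}\big),\qquad\mathcal K_{\rm sm}=\Omega\Big(\kappa_f+\big(\kappa_f^2\kappa_g\sqrt{1+C}\big)^{1/3}\Big).$$

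**Proof** Suppose that an admissible tuning has worst-case rate below $1-\delta$ on the class in question, with $\delta>0$. Take $f_i=\frac\mu2\|x\|^2$, $r=0$ and a consensual start. The mean of the iterates then decays as $(1-\eta\mu)^k$. Hence

$$\delta<\eta\mu\le2/\kappa_f\le2/3,$$

which gives the term $\kappa_f$ in both bounds. We also have $\beta_0\le\gamma/\kappa_g$.

**Composite problems.** In Lemma 4, take $a=\mu$ and $\xi$ so large that $t\le1/12$. It follows that $\beta_0>\delta/8$, so $\gamma>\kappa_g\delta/8$. The constrained instance has $\tau\ge1/3$, so Theorem 3 forces $\gamma\sqrt{1+C}<3\Lambda_0$. Thus

$$1/\delta>\kappa_g\sqrt{1+C}/(24\Lambda_0).$$

**Smooth problems.** Take $a=L$ and $\xi=0$. Now $1-t-\delta\ge\frac23\eta L$ and $\delta\eta L/3\le1/2$, so Lemma 4 gives $\gamma>\kappa_g\delta\eta L/3$. The smooth instance has $|\tau|\ge\frac23\eta L$, and $\eta L>\kappa_f\delta$. By Theorem 3,

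$$\Lambda_0>\tfrac29\kappa_f^2\kappa_g\delta^3\sqrt{1+C}.\qquad∎$$

### 4.2 The Upper Bound

The analysis behind (2) needs $\alpha<1/(1+C)$. We avoid this restriction by measuring the residual $Y^k$ in a norm in which the quantizer is accurate. Suppose that a norm $\nu\le\|\cdot\|$ on $\mathbb R^p$ and a constant $\Gamma>0$ satisfy

$$\mathbb E\,\nu(\mathcal Q(y)-y)^2\le\tfrac49\nu(y)^2,\qquad\mathbb E\|\mathcal Q(y)-y\|^2\le\Gamma\nu(y)^2. \tag{14}$$

There are two useful cases:

- Adjacent grid points are at most $h\le2/3$ apart. Then (14) holds with $\nu(y)^2=\sum_{\text{blocks }J}\|y_J\|_\infty^2$ and $\Gamma=(d-1)h^2/4$, because the largest entry of a block is sent exactly.
- The constant satisfies $C\le4/9$. Then (14) holds with $\nu=\|\cdot\|$ and $\Gamma=C$.

**Theorem 6 (Upper bound)** *Assume (14). Let $\eta\le1/L$, $\alpha\in[1/2,1]$ and $\beta=\lambda_{\max}(B)\le2/3$. If*

$$\Gamma\min\{\beta,\ \beta^2/(\eta\mu)\}\le10^{-4},$$

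*then every run satisfies $\mathbb E\|X^{k+1}-X^*\|^2\le A\rho^k$, where $A$ does not depend on $k$ and*

$$\rho=1-\tfrac18\min\{\eta\mu,\ \beta/\kappa_g\}.$$

*Consequently,*

$$\mathcal K=\mathcal O\Big(\kappa_f+\kappa_g\big(1+\min\{\Gamma,\sqrt{\kappa_f\Gamma}\}\big)\Big).$$

The first energy in the proof is the usual primal-dual one (Alghunaim et al., 2019; Li et al., 2021). Bounding the increments of $Z$ by its dissipation follows the smooth analysis of Zhang et al. (2021). The square root comes from a second energy.

**Proof** Let $Z^*=X^*-\frac\eta n\mathbf 1\mathbf 1^\top\nabla F(X^*)$ and $U^*=T(Z^*)-Z^*$. Then $\operatorname{prox}_{\eta r}(Z^*)=X^*$, $BZ^*=0$ and $\mathbf 1^\top U^*=0$. Subtract $Z^*$ from $V,Z,H$, subtract $U^*$ from $U$, and replace $T$ by $T(Z^*+\cdot)-T(Z^*)$. The recursion (3) is unchanged. Now $T(0)=0$, the columns of $U^k$ lie in the range of $B$, and $\|X^k-X^*\|\le\|V^k\|$.

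The map $T$ is $(1-\eta\mu)$-Lipschitz. It is also a composition of two firmly nonexpansive maps, so $\|T(V)\|^2\le\|V\|^2-\frac12\|V-T(V)\|^2$. Averaging these two bounds gives

$$\|T(V)\|^2\le(1-\tfrac{\eta\mu}2)\|V\|^2-\tfrac14\|V-T(V)\|^2. \tag{15}$$

Set $M=B(I-B)^{-1}$, so that $\lambda_{\max}(M)\le3\beta$ and $M^\dagger=B^\dagger-I$ on the range of $B$. The conditional means of $V^{k+1}$ and $U^{k+1}$ are $\bar V=(I-B)Z^{k+1}$ and $\bar U=U^k+BZ^{k+1}$. Write $e_k=\mathbb E\|E^k\|^2$ and

$$\Sigma_E=\sum_{k=1}^K\rho^{-k}e_k,\qquad\Sigma_Z=\sum_{k=2}^K\rho^{-k}\,\mathbb E\|Z^{k+1}-Z^k\|^2.$$

Note that $\rho\ge11/12$. Below, $A$ denotes finite quantities that do not depend on $K$.

**The first energy.** Let $\Phi_k=\|V^k\|^2+\|U^k\|_{B^\dagger}^2$. We have $\bar V+\bar U=T(V^k)$ and $\bar U-U^k=M\bar V$. The second relation gives

$$2\langle\bar V,\bar U\rangle=\|\bar U\|_{M^\dagger}^2-\|U^k\|_{M^\dagger}^2+\|\bar V\|_M^2.$$

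Squaring the first relation then yields

$$\|\bar V\|^2+\|\bar U\|_{B^\dagger}^2+\|\bar V\|_M^2=\|T(V^k)\|^2+\|U^k\|_{B^\dagger}^2-\|U^k\|^2.$$

Replacing $\bar V,\bar U$ by $V^{k+1},U^{k+1}$ adds $\mathbb E\|E^k\|_M^2$ to the expectation of the left side, because $B^2+B+B^2M=M$. Define $D_k=\frac14\|V^k-T(V^k)\|^2+\frac12\|U^k\|^2$. By (15) and $\|U^k\|^2\ge(\beta/\kappa_g)\|U^k\|_{B^\dagger}^2$,

$$\mathbb E\big[\Phi_{k+1}+\|V^{k+1}\|_M^2+D_k\big]\le\rho\,\mathbb E\Phi_k+3\beta e_k.$$

Multiplying by $\rho^{-k}$ and summing, we get

$$\rho^{-K}\mathbb E\Phi_{K+1}+\sum_{k=1}^K\rho^{-k}\,\mathbb E\big[\|V^{k+1}\|_M^2+D_k\big]\le\Phi_1+3\beta\Sigma_E. \tag{16}$$

For $k\ge2$, we have $Z^{k+1}-Z^k=(T(V^k)-V^k)-2U^k+U^{k-1}$. By Cauchy–Schwarz, its squared norm is at most $14(D_k+D_{k-1})$. Hence

$$\Sigma_Z\le A+90\beta\,\Sigma_E. \tag{17}$$

**The second energy.** For $k\ge2$, let $S^k=V^k-V^{k-1}$, $P^k=T(V^k)-T(V^{k-1})$ and $\Psi_k=\|S^k\|^2+\|V^k\|_M^2$. Since $V^k+U^k=T(V^{k-1})$, we have $Z^{k+1}=V^k+P^k$. Therefore $P^k=(\bar V-V^k)+M\bar V$, and

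$$\|P^k\|^2\ge\|\bar V-V^k\|^2+\|\bar V\|_M^2-\|V^k\|_M^2.$$

The noise adds $\mathbb E\|BE^k\|_{I+M}^2\le3\beta^2e_k$. Using $\|P^k\|^2\le(1-\eta\mu)\|S^k\|^2$, we obtain

$$\mathbb E\Psi_{k+1}+\tfrac{\eta\mu}2\mathbb E\|S^k\|^2\le\rho\,\mathbb E\Psi_k+(1-\rho)\mathbb E\|V^k\|_M^2+3\beta^2e_k.$$

Sum this with weights $\rho^{-k}$, and bound the middle term on the right by (16) and $1-\rho\le\beta/8$. The result is

$$\frac{\eta\mu}2\sum_{k=2}^K\rho^{-k}\,\mathbb E\|S^k\|^2\le A+4\beta^2\Sigma_E.$$

For $k\ge3$, we have $Z^{k+1}-Z^k=S^k+P^k-P^{k-1}$, whose squared norm is at most $6\|S^k\|^2+3\|S^{k-1}\|^2$. Hence

$$\Sigma_Z\le A+\frac{80\beta^2}{\eta\mu}\,\Sigma_E. \tag{18}$$

**The residual.** By (3), for $k\ge2$,

$$Y^k=(Z^{k+1}-Z^k)+(1-\alpha)Y^{k-1}-\alpha E^{k-1}.$$

Let $y_k^2=\mathbb E\sum_i\nu(Y_i^k)^2$. Since $1-\alpha+\frac23\alpha\le\frac56$, Minkowski's inequality, (14) and convexity of the square give

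$$y_k^2\le\tfrac56y_{k-1}^2+6\,\mathbb E\|Z^{k+1}-Z^k\|^2.$$

It follows that $\sum_{k\le K}\rho^{-k}y_k^2\le A+66\Sigma_Z$, so $\Sigma_E\le A+66\Gamma\Sigma_Z$. With (17), (18) and the hypothesis, this becomes $\Sigma_E\le A+0.6\,\Sigma_E$. Thus $\Sigma_E$ is bounded independently of $K$, and (16) proves the convergence claim.

**Complexity.** Take $\eta=1/L$ and

$$\beta=\min\Big\{\tfrac23,\ \max\big\{10^{-4}/\Gamma,\ 10^{-2}/\sqrt{\kappa_f\Gamma}\big\}\Big\}.$$

This tuning is admissible and satisfies the hypothesis. It gives $\mathcal K\le2/(1-\rho)$, which is the stated bound. ∎

### 4.3 Consequences for Existing Quantizers and Algorithms

**Corollary 7** *Let $G=\sqrt d/2^b$.*

*(i) For the mid-rise grid, $C=(d-1)/(2^b-1)^2$. For bounded $\kappa_f$,*

$$\mathcal K=\Theta\big(\kappa_g\sqrt{1+C}\big)=\Theta\big(\kappa_g(1+G)\big).$$

*In particular, the exponent $1/2$ in the first bound of Theorem 5 cannot be increased.*

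*(ii) For the mid-tread grid,*

$$\mathcal K=\Omega\big(\kappa_f+\kappa_g\sqrt{1+G}\big),\qquad\mathcal K=\mathcal O\Big(\kappa_f+\kappa_g\big(1+\min\{G^2,G\sqrt{\kappa_f}\}\big)\Big).$$

*(iii) For either uniform grid, $\mathcal K=\mathcal O(\kappa_f+\kappa_g)$ holds uniformly in $d$, $W$ and $\kappa_f$ if and only if $b\ge\frac12\log_2d-\mathcal O(1)$.*

*(iv) For arbitrary grids, the same conclusion requires $\Omega(\log d)$ grid points. The geometric grid attains it with $\mathcal O(\log d)$ points.*

**Proof** (i) Here $h=2/(2^b-1)$ and $C\le\Gamma=(d-1)h^2/4$. The input $e_1$ attains this value, because $0$ is the midpoint of a gap. Apply Theorems 5 and 6.

(ii) Here $h=2^{1-b}$ and $\Gamma\le G^2$. Every nonzero grid point has modulus at least $h$, so $\mathbb E\,\mathrm{SR}(t)^2\ge h|t|$. The input $(1,t,\dots,t)$ with $t=(d-1)^{-1/2}$ then gives $1+C\ge h\sqrt d/2=G$. Apply Theorems 5 and 6.

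(iii) By Theorem 5 with $\kappa_f=3$, the bound requires $C=\mathcal O(1)$, and hence $G=\mathcal O(1)$. Theorem 6 gives the converse.

(iv) Suppose the grid has $J$ positive points. They divide $[d^{-1/2},1]$ into at most $J$ intervals. One of these, $[t,t']$, has $t'/t\ge q:=d^{1/(2J)}$.

If $q\ge4$, use the input $(1,2t,\dots,2t)$. Its squared norm is at most $5dt^2$, and each of its last $d-1$ entries has rounding variance at least $t(t'-2t)\ge qt^2/2$. So $1+C\ge q/20$, which also holds trivially when $q<4$. Thus $C=\mathcal O(1)$ forces $J=\Omega(\log d)$.

For the geometric grid, $\operatorname{Var}\mathrm{SR}(t)\le t^2/8+1/(4d)$, as in Horváth et al. (2022). Hence $C\le3/8$, and Theorem 6 applies. ∎

Table 2 compares these results with (2).

| Grid | Order of $C$ | Upper bound (2) | Theorem 6 | Theorem 5 |
|---|---|---|---|---|
| Mid-tread | $d^{1/2}$ | $\mathcal O(d^{3/4}\kappa_g)$ | $\mathcal O(d^{1/2}\kappa_g)$ | $\Omega(d^{1/4}\kappa_g)$ |
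| Mid-rise | $d$ | $\mathcal O(d^{3/2}\kappa_g)$ | $\mathcal O(d^{1/2}\kappa_g)$ | $\Omega(d^{1/2}\kappa_g)$ |

Table 2: Bounds on $\mathcal K$ for fixed $b$ and bounded $\kappa_f$.

**Remark 8 (The experimental tuning)** *Li et al. use $\alpha=1/2$ and $\gamma=1$ on a ring with weights $1/3$. With their quantizer and $\eta\le1/L$, Theorem 6 gives linear convergence on every problem when $b\ge\frac12\log_2d+7$. Theorem 3 gives divergence when $b\le\frac12\log_2d-b_0$, for an absolute constant $b_0$. Reducing $\eta$ does not help on the constrained instance. The example also applies to the SAGA and Loopless SVRG variants, which coincide with (3) when each node has one batch.*

**Remark 9 (COLD)** *COLD is (3) with $\alpha=1$ and $r=0$. In the arXiv version of Zhang et al. (2021), the discussion after Theorem 2 states a dimension-free iteration count for the max-norm quantizer. It uses the relative error $2^{1-b}$ in the maximum norm, whereas their theorem requires a Euclidean bound. By Theorem 5, $\mathcal K_{\rm sm}$ grows at least as $d^{1/12}$ for fixed $b$, so that count cannot hold in the worst case. Their theorem itself is unaffected.*

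## 5. Conclusion

For every max-norm quantizer, some composite problem makes Prox-LEAD encounter its worst-case variance, up to a constant, iteration after iteration. This costs a factor $\sqrt{1+C}$ in the network term, and no larger power of $C$ holds for all grids. The resulting bit thresholds are sharp up to an additive constant.

Some questions remain open. Below the threshold, the exact slowdown for the mid-tread grid lies between $d^{1/4}$ and $d^{1/2}$ for fixed $b$ and $\kappa_f$. For the mid-rise grid, our bounds can differ by a factor $\sqrt{\kappa_f}$. The lower bound concerns the recursion (3) with constant parameters, and does not cover parameter schedules or other algorithms. Finally, our absolute constants are far too large to decide the particular case $b=2$, $d=256$, so the results do not contradict the published experiments.

## References

- S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. arXiv:1909.06479, 2019.
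- S. A. Alghunaim and K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.
- D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023.
- Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.
- S. Horváth, C.-Y. Ho, L. Horváth, A. N. Sahu, M. Canini, and P. Richtárik. Natural compression for distributed deep learning. *MSML*, 2022.
- K. Huang and S. Pu. CEDAS: A compressed decentralized stochastic gradient method with improved convergence. arXiv:2301.05872, 2023.
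- X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, and S. U. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*, 2021.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Y. Li, X. Liu, J. Tang, M. Yan, and K. Yuan. Decentralized composite optimization with compression. arXiv:2108.04448, 2021.
- C.-Y. Lin, V. Kostina, and B. Hassibi. Differentially quantized gradient methods. arXiv:2002.02508, 2020.
- X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan. Linear convergent decentralized optimization with compression. *ICLR*, 2021.
- S. Magnússon, H. Shokri-Ghadikolaei, and N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Transactions on Signal Processing*, 2020.
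- N. Michelusi, G. Scutari, and C.-S. Lee. Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304, 2021.
- K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan. Distributed mean estimation with limited communication. *ICML*, 2017.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.
- J. Zhang, K. You, and L. Xie. Innovation compression for communication-efficient distributed optimization with linear convergence. arXiv:2105.06697, 2021.
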